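\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=0.9in]{geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\qede}{\hfill $\diamond$}
\newcommand{\kl}{\mathcal{KL}}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathbf e}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[The Douglas-Rachford iteration for a sphere and a convex set]{Global convergence of the Douglas-Rachford iteration for a sphere and a convex set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{47J25, 90C26, 37B25}
\keywords{Douglas-Rachford iteration, Lyapunov function, non-convex feasibility, robust $\kl$-stability}

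\begin{abstract}
An explicit Lyapunov-type function is constructed for the Douglas-Rachford iteration with respect to the unit sphere of a Hilbert space and an arbitrary closed convex set $C$ which meets the open unit ball. It is deduced that the iteration converges in norm, at a linear rate, whenever the support function of $C$ in the direction of the starting point exceeds an explicit threshold. In particular, it converges from every point outside the barrier cone of $C$. When $C$ is a line, this recovers Benoist's theorem. The threshold grows exponentially as the sets approach tangency, and this growth is shown to be necessary.
\end{abstract}

\maketitle

\section{Introduction}

Let $\HH$ be a real Hilbert space. For $A\subseteq\HH$, let $d(x,A)$ be the distance from $x$ to $A$, and let
\[
P_Ax=\big\{y\in A~\big|~\|x-y\|=d(x,A)\big\},\qquad R_A=2P_A-I
\]
be the projection and the reflection associated with $A$. The Douglas-Rachford iteration searches for a common point of two sets $A,B\subseteq \HH$ by means of the recursion
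\begin{align}\label{def dr}
x_{n+1}\in T_{A,B}x_n,\qquad T_{A,B}=\frac{I+R_BR_A}{2}.
\end{align}
For closed convex sets which intersect, the sequence converges weakly~\cite{LM79}, though not always in norm~\cite{BLW26}. The method is also successful on many non-convex problems, such as phase retrieval; see the survey~\cite{LS21}. There the general theory is local~\cite{HL13,Pha16}, and global results are known for only a few pairs of sets.

The standard model of a magnitude constraint is the unit sphere $S=\{x\in\HH~|~\|x\|=1\}$. Borwein and Sims~\cite{BS11} paired it with the line $L_\lambda=\{t\e_1+\lambda\e_2~|~t\in\R\}$, where $\e_1,\e_2$ are orthonormal. They proved local convergence, settled the case $\lambda=0$, and conjectured global convergence. After a partial result in~\cite{AB13}, the conjecture was proved by Benoist.

\begin{thm}[\cite{Ben15}]\label{thm Ben}
Assume that $\HH=\R^d$, $\lambda\in[0,1)$ and $\ip{x_0}{\e_1}\ne0$. Then $T_{S,L_\lambda}^nx_0$ converges to a point of $S\cap L_\lambda$.
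\end{thm}

Benoist's proof rests on a Lyapunov function written in coordinates adapted to the line. Giladi~\cite{Gil16} used this function to show that the convergence is uniform on compact sets and survives small perturbations. Lyapunov functions were later found for a hyperplane and the graphs of certain functions~\cite{DT19}, and for a line and a union of two lines~\cite{GR19}. The case of a half-space and a non-convex set was treated by other means in~\cite{ABT16}. In all of these results the convex set is an affine subspace or a half-space.

In applications, prior information such as positivity or pointwise bounds leads to more general convex sets. It is therefore natural to ask what remains of Theorem~\ref{thm Ben} when $L_\lambda$ is replaced by an arbitrary closed convex set $C$. Periodic orbits already occur for a half-line~\cite[Example~4.1]{ABT14}. The general question was taken up by Borwein and Giladi~\cite{BG17}, who proved an ergodic theorem for an approximation of $T_{S,C}$ and left open the behaviour of $T_{S,C}$ itself.

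The present paper extends Theorem~\ref{thm Ben} to every closed convex set $C$ which meets the open unit ball. The condition $\ip{x_0}{\e_1}\neq0$ says that the functional $\ip{x_0}{\cdot}$ is not bounded above on $L_\lambda$. We show that
\[
\sup_{y\in C}\ip{x_0}{y}=\infty\quad\Longrightarrow\quad T_{S,C}^nx_0\text{ converges to a point of }S\cap C.
\]
The convergence is in norm and linear, in any Hilbert space and with no regularity assumption on $C$. It is in fact enough that the supremum exceed an explicit finite threshold, so the result also applies to bounded sets.

The main step is the construction of a function whose gradient at a point $x$ of the unit ball is $2(x-q(x))$, where $q(x)$ is the average of $P_C$ over the segment $[0,x]$. In the convex theory one follows the distance from the iterates to a fixed solution. Here the solution is replaced by the moving point $q(x)\in C$. With this choice, the function can increase in one step by at most a constant multiple of $1-\|x\|$, and these increments can be summed along an orbit.

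Section~\ref{sec prelim} contains the notation and the statements. The Lyapunov inequality is proved in Section~\ref{sec lyap}, the convergence results in Section~\ref{sec conv}, and the examples showing their limits in Section~\ref{sec sharp}.

\section{Preliminaries and statement of the main results}\label{sec prelim}

\subsection{Convex sets and stability}

From now on $C\subseteq\HH$ is non-empty, closed and convex, $T=T_{S,C}$, and
\[
p=P_C0,\qquad \lambda=\|p\|,\qquad \kappa=1-\lambda^2 .
\]
If $x=ru$ with $r\ge0$ and $u\in S$, then the next iterate is
\begin{align}\label{step}
x_+=x-u+P_C\big((2-r)u\big).
\end{align}
Thus $T$ is single-valued and continuous away from the origin. At the origin, any $u\in S$ may be used. A sequence which satisfies~\eqref{def dr} is called an orbit.

We use the following standard facts; see~\cite{BC17}. For $x\in\HH$ and $y\in C$,
\begin{align}\label{vi}
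\ip{x-P_Cx}{y-P_Cx}\le0.
\end{align}
The maps $P_C$ and $R_C$ are non-expansive, $P_C$ is monotone, and $d(\cdot,C)^2$ is Fr\'echet differentiable with gradient $2(I-P_C)$.

The support function of $C$ is $s_C(x)=\sup_{y\in C}\ip{x}{y}$, and the set where it is finite is the \emph{barrier cone} of $C$. A unit vector $\e$ is a \emph{recession direction} of $C$ if $C+t\e\subseteq C$ for all $t\ge0$. In $\R^d$, every unbounded closed convex set has one. Let
\[
H_+=\big\{x\in\HH~\big|~\ip{x}{\e}>0\text{ for some recession direction $\e$ of }C\big\}.
\]
This set is open and disjoint from the barrier cone. By~\eqref{step}, $u-x_+=(I-P_C)((2-r)u)$. Hence~\eqref{vi} gives, for every recession direction $\e$ and every $x\neq0$,
\begin{align}\label{rec}
\ip{Tx}{\e}\ge\frac{\ip{x}{\e}}{\|x\|}.
\end{align}
In particular, $T(H_+)\subseteq H_+$.

For stability we follow~\cite{KT05,Gil16}. Let $\R_+=[0,\infty)$, and let $B[x,t]$ be the closed ball with centre $x$ and radius $t$. The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $\R_+$. The class $\kl$ consists of the functions $\beta:\R_+^2\to\R_+$ which are continuous, strictly increasing and zero at zero in the first variable, and are non-increasing with limit $0$ in the second.

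Let $\mathcal D\subseteq\R^d\setminus\{0\}$ be open with $T(\mathcal D)\subseteq\mathcal D$, and let $\omega_1,\omega_2:\mathcal D\to\R_+$ be continuous. Let $\mathcal A$ be the set of $x\in\mathcal D$ with $\omega_1(T^nx)=0$ for all $n\ge0$. Given $\sigma:\mathcal D\to\R_+$, a \emph{$\sigma$-perturbed orbit} is a sequence with $x_{n+1}\in B[y_n,\sigma(y_n)]$ for some $y_n\in T(B[x_n,\sigma(x_n)])$. The iteration is \emph{robustly $\kl$-stable} on $\mathcal D$ with respect to $(\omega_1,\omega_2)$ if there are $\beta\in\kl$ and a continuous $\sigma$ such that:
\begin{enumerate}
\item $B[x,\sigma(x)]\subseteq\mathcal D$ for all $x\in\mathcal D$, and $\sigma>0$ on $\mathcal D\setminus\mathcal A$;
\item $\omega_1$ vanishes along every $\sigma$-perturbed orbit which starts in $\mathcal A$;
\item every $\sigma$-perturbed orbit satisfies $\omega_1(x_n)\le\beta(\omega_2(x_0),n)$ for all $n$.
\end{enumerate}
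The next statement is a special case of Theorem~2.8 in~\cite{KT05}. It is needed only for Corollary~\ref{cor kl}.

\begin{thm}[\cite{KT05}]\label{thm KT}
Assume that $W:\mathcal D\to\R_+$ is continuous and vanishes exactly on $\mathcal A$, that $W\circ T\le\frac12W$, and that $\alpha\circ\omega_1\le W$ for some $\alpha\in\mathcal K_\infty$. Then the iteration is robustly $\kl$-stable on $\mathcal D$ with respect to $(\omega_1,W)$.
\end{thm}

\subsection{Statement of the main results}

Define $G,F:\HH\to\R$ by
\begin{align}\label{def G}
G(x)=\lambda^2+\frac12\|x\|^2+\int_0^1\frac{d(tx,C)^2-\lambda^2}{t}\,dt
\end{align}
and
\begin{align}\label{def F}
F(x)=\begin{cases}G(x),&\|x\|\le1,\\[2pt]
G\big(x/\|x\|\big)+(\|x\|-1)^2+\kappa(\|x\|-1),&\|x\|\ge1.\end{cases}
\end{align}
All the convergence results below follow from one inequality.

\begin{thm}\label{thm lyap}
Assume that $\lambda\le1$. Then $F$ is continuous and $0\le F(x)\le\|x-p\|^2$. Moreover, if $x=ru$ with $r\ge0$ and $u\in S$, and $x_+$ is given by~\eqref{step}, then
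\begin{align}\label{main ineq}
F(x_+)\le F(x)-\kappa(r-1)-\frac14\min\{1,r\}\,d(u,C)^2 .
\end{align}
\end{thm}

\begin{remark}\label{rmk V}
Let $\ell(r)=r-1-\log r$, which is positive for $r\neq1$. If $\lambda<1$ and $\e$ is a recession direction, put $V(x)=F(x)-\kappa\log\ip{x}{\e}$. By~\eqref{rec} and~\eqref{main ineq}, on the half-space $\ip{x}{\e}>0$ we have
\[
V(Tx)\le V(x)-\kappa\,\ell(r)-\frac14\min\{1,r\}\,d(u,C)^2 .
\]
So $V$ decreases strictly outside $S\cap C$. A logarithmic term of this kind also appears in Benoist's function, but the two functions differ even for a line. For $C=L_\lambda$ and $x=a\e_1+b$ with $b\perp\e_1$, one has simply $G(x)=\frac12a^2+\|b-\lambda\e_2\|^2$. \qede
\end{remark}

For $\lambda<1$ and $r>0$, define the threshold
\begin{align}\label{def Gamma}
\Gamma_\lambda(r)=1+\frac{(r-1)^2}{2}+(R-1+\lambda)\exp\Big(\frac{R^2}{1-\lambda^2}\Big),\qquad R=\max\{1,r-1\}.
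\end{align}
For starting points on the sphere it equals $\Gamma_\lambda(1)=1+\lambda e^{1/(1-\lambda^2)}$. The following is the main result.

\begin{thm}\label{thm conv}
Assume that $\lambda<1$, $x_0\ne0$ and
\begin{align}\label{hyp}
s_C\big(x_0/\|x_0\|\big)>\Gamma_\lambda(\|x_0\|).
\end{align}
Then the orbit of $x_0$ never meets the origin, and there exist $x^*\in S\cap C$, $M<\infty$ and $\gamma\in(0,1)$ such that
\begin{align}\label{rate}
\|T^nx_0-x^*\|\le M\gamma^n\,d(x_0,S\cap C),\qquad n\ge0.
\end{align}
If $y\in C$ and $\eps>0$ satisfy $\ip{x_0/\|x_0\|}{y}\ge\Gamma_\lambda(\|x_0\|)+\eps$, then $M$ and $\gamma$ can be chosen to depend only on upper bounds for $(1-\lambda)^{-1}$, $\|x_0\|$, $\|y\|$ and $\eps^{-1}$.
\end{thm}

The constants do not depend on the dimension or on any other feature of $C$. The points which satisfy~\eqref{hyp} form an open set, and one pair $(y,\eps)$ serves a whole neighbourhood of each of them. Hence $M$ and $\gamma$ are uniform on compact subsets of this open set.

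\begin{cor}\label{cor barrier}
Assume that $\lambda<1$. Then from every $x_0$ outside the barrier cone of $C$, and in particular from every $x_0\in H_+$, the iteration converges in norm, at a linear rate, to a point of $S\cap C$.
\end{cor}

For example, if $C$ contains a line with direction $\e$, the iteration converges whenever $\ip{x_0}{\e}\ne0$. This contains Theorem~\ref{thm Ben}. If $C$ is a cone, the iteration converges from every point outside the polar cone. If $C\subseteq\R^d$ is unbounded, then for all $x_0$ outside a hyperplane, at least one of the orbits of $x_0$ and $-x_0$ converges.

The stability theorem of~\cite{Gil16} extends as well.

\begin{cor}\label{cor kl}
Assume that $C\subseteq\R^d$ is unbounded and $\lambda<1$. Then there is a continuous function $W:H_+\to\R_+$ such that the iteration is robustly $\kl$-stable on $H_+$ with respect to $\big(d(\cdot,S\cap C),W\big)$.
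\end{cor}

With no assumption on the starting point, we have the following alternative.

\begin{thm}\label{thm alt}
Assume that $\lambda<1$ and let $\{x_n\}_{n=0}^\infty$ be any orbit. Then the products $\prod_{k=1}^n\|x_k\|$ are bounded. Unless they tend to $0$, the orbit converges in norm to a point of $S\cap C$.
\end{thm}

The last result shows that~\eqref{hyp} cannot be dropped, even if a null set of starting points is discarded. It also shows that the order $(1-\lambda)^{-1}$ of $\log\Gamma_\lambda(1)$ is optimal as $\lambda\to1$.

\begin{thm}\label{thm sharp}
Let $\HH=\R^2$.
\begin{enumerate}
\item[(i)] The set $C=B[\e_2,\frac32]\cap B[-\e_2,\frac32]$ contains the origin and meets $S$, but there is a non-empty open set of starting points whose orbits do not converge.
\item[(ii)] For every $\lambda<1$ sufficiently close to $1$, there is a closed triangle $C$ with
\[
d(0,C)=\lambda,\qquad s_C(\e_1)\ge\exp\Big(\frac1{100(1-\lambda)}\Big),
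\]
such that the orbit of $\e_1$ avoids the origin and is eventually periodic, with period greater than one.
\end{enumerate}
\end{thm}

\begin{remark}
The value $\Gamma_0(1)=1$ cannot be lowered at all. Take an irrational $a\in(0,1)$ and the strip $C=\{x\in\R^2~|~|\ip{x}{\e_1}|\le a\}$. Then $s_C(\e_1)=a$, and the orbit of $\e_1$ moves by $\pm(1-a)\e_1$ at every step. For a given set $C$, condition~\eqref{hyp} is sufficient but in general not necessary. The operator $T_{C,S}$, in which the reflections are taken in the other order, is not treated here. \qede
\end{remark}

\begin{remark}
The tangent case $\lambda=1$ is elementary. Here $S\cap C=\{p\}$ and $\ip{y}{p}\ge1$ on $C$. If $x_n=r_nu_n$ is any orbit, then~\eqref{step} gives $\ip{x_{n+1}-x_n}{p}\ge\frac12\|u_n-p\|^2$. Orbits are bounded, by~\eqref{near} below with $t=0$. Hence $\ip{x_n}{p}$ converges and $u_n\to p$, so $x_n$ converges in norm to a multiple of $p$. \qede
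\end{remark}

\section{Proof of Theorem~\ref{thm lyap}}\label{sec lyap}

Throughout this section $\lambda\le1$, $x=ru$ with $r\ge0$ and $u\in S$, and
\[
\rho=r-1,\qquad c=P_C\big((2-r)u\big),\qquad x_+=\rho u+c,\qquad D=d(u,C).
\]
Since $x_+-x=c-u$, we have $\|x_+-x\|\ge D$. Expanding $x-y=(u-y)+\rho u$ gives, for every $y\in\HH$,
\begin{align}\label{radial}
\|x-y\|^2=\|u-y\|^2+\rho^2+2\rho\big(1-\ip{u}{y}\big)=r\|u-y\|^2+\rho^2+\rho\big(1-\|y\|^2\big).
\end{align}
The first proposition records how the convexity of $C$ enters a single step.

\begin{prop}\label{prop step}
For $y\in C$, the number $\delta(y)=\ip{u-x_+}{c-y}$ is non-negative, and
\begin{align}\label{fejer}
\|x_+-y\|^2+\|x_+-x\|^2+2\delta(y)=\|u-y\|^2+\rho^2 .
\end{align}
Also, for every $t\in\R$,
\begin{align}\label{near}
\|x_+-P_C(tu)\|\le\max\big\{|\rho|,|1-t|\big\}.
\end{align}
\end{prop}

\begin{proof}
Let $v=u-x_+=(2-r)u-c$. Then $\delta(y)\ge0$ by~\eqref{vi}. Adding the squared norms of $u-y=(x_+-y)+v$ and $\rho u=(x-x_+)-v$ gives~\eqref{fejer}.

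Let $m=P_C(tu)$. Since $R_C$ is non-expansive, $\|2(c-m)-(1-t-\rho)u\|\le|1-t-\rho|$. As $x_+-m=\rho u+(c-m)$, it follows that $2\|x_+-m\|\le|1-t+\rho|+|1-t-\rho|$, which is~\eqref{near}.
\end{proof}

Define
\[
q(z)=\int_0^1P_C(tz)\,dt,\qquad z\in\HH.
\]
Since $C$ is closed and convex, $q(z)\in C$. The function $G$ compares with the squared distance to this point as follows.

\begin{prop}\label{prop G}
The function $G$ is continuously differentiable, and for all $y,z\in\HH$,
\begin{align}
G(y)-G(z)&\le\|y-q(z)\|^2-\|z-q(z)\|^2,\label{G upper}\\
G(y)-G(z)&\ge\|y-q(z)\|^2-\|z-q(z)\|^2-\tfrac12\|y-z\|^2,\label{G lower}\\
2\ip{z}{q(z)}&=\|z\|^2+\lambda^2-d(z,C)^2.\label{euler}
\end{align}
Moreover, $0\le G(y)\le\|y-p\|^2$.
\end{prop}

\begin{proof}
The integrand in~\eqref{def G}, as a function of the point $z$, vanishes at $0$ and has gradient $2(tz-P_C(tz))$. Hence the integral converges and $\nabla G(z)=2(z-q(z))$. Therefore the right side of~\eqref{G upper} exceeds the left side by
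\[
2\int_0^1\big\langle q(z+s(y-z))-q(z),\,y-z\big\rangle\,ds .
\]
The map $q$ is monotone and $\frac12$-Lipschitz, so this number lies in $[0,\frac12\|y-z\|^2]$. This proves~\eqref{G upper} and~\eqref{G lower}. To obtain~\eqref{euler}, integrate the identity
\[
\frac{d}{dt}\big(t^2\|z\|^2-d(tz,C)^2\big)=2\ip{z}{P_C(tz)}
\]
over $[0,1]$.

Since $G(0)=\lambda^2$ and $q(0)=p$, taking $z=0$ in~\eqref{G upper} gives $G(y)\le\|y-p\|^2$. Finally, $d(ty,C)\ge\max\{\lambda-t\|y\|,0\}$, so $G(y)\ge g(\|y\|)$, where
\[
g(s)=\lambda^2+\frac{s^2}{2}+\int_0^s\frac{\max\{\lambda-t,0\}^2-\lambda^2}{t}\,dt .
\]
For $s\le\lambda$ we have $g(s)=(\lambda-s)^2$, and for $s>\lambda$ we have $g'(s)=s-\lambda^2/s>0$. Thus $g\ge0$.
\end{proof}

The non-convexity of $S$ matters for steps which start inside the unit ball. The next proposition shows that such a step moves away from $q(x)$ by an amount which depends only on $r$ and $\lambda$.

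\begin{prop}\label{prop inside}
Assume that $0<r<1$, and let $\theta=1-r$. Then
\begin{align}\label{inside}
\|x_+-q(x)\|^2\le\|x-q(x)\|^2+\kappa\theta-rD^2 .
\end{align}
\end{prop}

\begin{proof}
For $t\in[0,r]$, let $m_t=P_C(tu)$ and $\eta=\eta(t)=\theta/(1-t)\in(0,1]$. Then $q(x)=\frac1r\int_0^rm_t\,dt$. We first prove an estimate for each $m_t$, and then average it.

Fix $t$, and put $a=u-m_t$ and $b=u-c$, so that $c-m_t=a-b$. We have $u-x_+=b+\theta u$ and $tu-m_t=a-(1-t)u$. By the choice of $\eta$,
\[
(u-x_+)+\eta(tu-m_t)=\eta a+b .
\]
Since $\ip{tu-m_t}{c-m_t}\le0$ by~\eqref{vi}, it follows that $\delta(m_t)\ge\ip{\eta a+b}{a-b}$. Expanding both sides verifies the identity
\[
2\eta\ip{\eta a+b}{a-b}+(1+\eta)\big(\|b\|^2-\eta^2\|a\|^2\big)=(1-\eta)\|\eta a+b\|^2 .
\]
Also, $\|\eta a+b\|\ge(1+\eta)D$, because $(\eta m_t+c)/(1+\eta)\in C$. Using $\delta(m_t)\ge0$, we obtain
\[
2\delta(m_t)+\|b\|^2\ge\frac{2\eta}{1+\eta}\,\delta(m_t)+\|b\|^2\ge\eta^2\|a\|^2+(1-\eta^2)D^2 .
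\]
As $\|b\|=\|x_+-x\|$, identity~\eqref{fejer} now gives
\begin{align}\label{pointwise}
\|x_+-m_t\|^2-\|u-m_t\|^2\le\theta^2-\eta^2\|u-m_t\|^2-(1-\eta^2)D^2 .
\end{align}

The right side of~\eqref{pointwise} can be integrated exactly. First, $\frac1r\int_0^r\eta^2\,dt=\theta$. Next, let $N(t)=d(tu,C)^2$, so that $N'(t)=2\ip{tu-m_t}{u}$. Writing $u-m_t=(tu-m_t)+(1-t)u$, we find
\[
\frac{\|u-m_t\|^2}{(1-t)^2}=\frac{N(t)+(1-t)N'(t)}{(1-t)^2}+1=\frac{d}{dt}\Big(\frac{N(t)}{1-t}+t\Big).
\]
Here $N(0)=\lambda^2$ and $N(r)=d(x,C)^2$. The left side of~\eqref{pointwise} is an affine function of $m_t$. So, with $q=q(x)$, averaging over $[0,r]$ gives
\[
\|x_+-q\|^2-\|u-q\|^2\le\theta^2-\frac\theta r\big(d(x,C)^2+\theta(r-\lambda^2)\big)-rD^2 .
\]
On the other hand, by~\eqref{radial} and~\eqref{euler},
\[
\|x-q\|^2-\|u-q\|^2=\theta^2-\frac\theta r\big(d(x,C)^2+2r-r^2-\lambda^2\big).
\]
Subtracting, and noting that $2r-r^2-\lambda^2-\theta(r-\lambda^2)=r\kappa$, we get~\eqref{inside}.
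\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm lyap}]
By Proposition~\ref{prop G}, $F$ is continuous and non-negative, and $F(x)\le\|x-p\|^2$ when $r\le1$. When $r\ge1$,~\eqref{radial} gives
\[
F(x)\le\|u-p\|^2+\rho^2+\kappa\rho\le\|x-p\|^2 .
\]
It remains to prove~\eqref{main ineq}. For fixed $u$ both sides are continuous in $r$, so we may assume that $r>0$. Let $r_+=\|x_+\|$ and $\rho_+=r_+-1$. When $r_+>1$, let $u_+=x_+/r_+$.

\smallskip
\emph{Case 1: $r\ge1$.} Since $F(x)-\kappa\rho=G(u)+\rho^2$, it suffices to show that
\begin{align}\label{outside}
F(x_+)\le G(u)+\rho^2-\tfrac12\|x_+-x\|^2 .
\end{align}
If $r_+\le1$, then~\eqref{G upper} and~\eqref{fejer} give
\[
G(x_+)-G(u)\le\|x_+-q(u)\|^2-\|u-q(u)\|^2\le\rho^2-\|x_+-x\|^2 .
\]
If $r_+>1$, let $q=q(u_+)$. By~\eqref{euler}, $2(1-\ip{u_+}{q})\ge\kappa$, so~\eqref{radial} applied to $x_+$ gives
\[
\|u_+-q\|^2+\rho_+^2+\kappa\rho_+\le\|x_+-q\|^2 .
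\]
By~\eqref{G lower} with $y=u$ and $z=u_+$,
\[
G(u_+)\le G(u)+\|u_+-q\|^2-\|u-q\|^2+\tfrac12\|u_+-u\|^2 .
\]
Adding these two inequalities and using~\eqref{fejer}, we get
\[
F(x_+)\le G(u)+\rho^2-\|x_+-x\|^2+\tfrac12\|u_+-u\|^2 .
\]
The points $u$ and $u_+$ are the projections of $x$ and $x_+$ onto the closed unit ball. Hence $\|u_+-u\|\le\|x_+-x\|$, and~\eqref{outside} follows.

\smallskip
\emph{Case 2: $r<1$ and $r_+\le1$.} Here $F=G$ at both points, and~\eqref{main ineq} follows from~\eqref{G upper} and~\eqref{inside}.

\smallskip
\emph{Case 3: $r<1<r_+$.} Let $\theta=1-r$, $q=q(x)$, $d=d(x,C)$ and
\[
E=\|x-q\|^2-\|x_+-q\|^2+\kappa\theta .
\]
By~\eqref{inside}, $E\ge rD^2$. By~\eqref{G upper} with $y=u_+$ and $z=x$, followed by~\eqref{radial} applied to $x_+$,
\begin{align*}
F(x_+)-F(x)-\kappa\theta&\le\|u_+-q\|^2+\rho_+^2+\kappa\rho_+-\|x-q\|^2-\kappa\theta\\
&=-E+\rho_+\big(2\ip{u_+}{q}-1-\lambda^2\big).
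\end{align*}
By~\eqref{euler}, $E=d^2-\lambda^2-r_+^2+2r_+\ip{u_+}{q}+\kappa\theta$. Using this to eliminate $\ip{u_+}{q}$, we obtain
\begin{align}\label{cross}
r_+\big(F(x_+)-F(x)-\kappa\theta\big)\le-E+Q,\qquad Q=\kappa\rho_+(\rho_+-\theta)-\rho_+(d^2-\rho_+^2).
\end{align}
By~\eqref{near} with $t=0$, we have $r_+\le1+\lambda\le2$. Thus~\eqref{main ineq} follows from~\eqref{cross} once we show that $Q\le\frac12rD^2$.

Let $m=P_Cx$. By~\eqref{near} with $t=r$, we have $\|m\|\ge r_+-\theta=r+\rho_+$, and so $d\ge\rho_+$. Put
\[
\xi=\rho_+-\theta,\qquad \zeta=d-\rho_+\ge0 .
\]
If $\xi\le0$, then $Q\le0$. Assume that $\xi>0$, that is, $r+\rho_+>1$. By~\eqref{vi},
\[
2\lambda d\ge2\ip{m-x}{p}\ge2\ip{m-x}{m}=\|m\|^2+d^2-r^2\ge2\rho_+(r+\rho_+)\ge2\rho_+ .
\]
Hence $\zeta\ge(1-\lambda)d\ge\frac12\kappa\rho_+$, so the first term of $Q$ is at most $2\xi\zeta$. Since $\rho_+=\theta+\xi$, we also have $\rho_+(d^2-\rho_+^2)\ge2\rho_+^2\zeta\ge2\theta\xi\zeta$. Finally, $D\ge d-\theta=\xi+\zeta$. Altogether,
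\[
Q\le2(1-\theta)\xi\zeta\le\frac r2(\xi+\zeta)^2\le\frac r2D^2 .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm conv}, its corollaries and Theorem~\ref{thm alt}}\label{sec conv}

In this section $\lambda<1$, and $x_n=r_nu_n$ is an orbit, where $u_n$ is the unit vector used in~\eqref{step}. Put
\[
\rho_n=r_n-1,\qquad \Delta_n=\|x_{n+1}-x_n\|,\qquad \Pi_n=r_1\cdots r_n,\qquad \Pi_0=1,
\]
and let $R=\max\{1,r_0-1\}$ and $K=R^2/\kappa$. By~\eqref{near} with $t=0$ and induction,
\begin{align}\label{bounded}
\|x_n-p\|\le R,\qquad -1\le\rho_n\le R-1+\lambda,\qquad n\ge1 .
\end{align}
In particular, $0\le F(x_n)\le R^2$ for $n\ge1$. Summing~\eqref{main ineq} gives, for $0\le j\le n$,
\begin{align}\label{summed}
\sum_{k=j+1}^n\rho_k+\frac1{4\kappa}\sum_{k=j+1}^n\min\{1,r_k\}\,d(u_k,C)^2\le K .
\end{align}
Since $r_k\le e^{\rho_k}$, it follows that
\begin{align}\label{prod upper}
\Pi_n\le e^K\,\Pi_j,\qquad 0\le j\le n .
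\end{align}

A lower bound for $\Pi_n$ will come from a distant point of $C$. For $y\in C$, define
\[
w_n(y)=2\ip{u_n}{y}-2-\rho_n^2 .
\]

\begin{prop}\label{prop margin}
For $y\in C$ and $0\le j\le n$,
\begin{align}\label{margin}
\Pi_nw_n(y)\ge\Pi_jw_j(y)-\sum_{k=j+1}^n\Pi_{k-1}\rho_k^3 .
\end{align}
Moreover, for every $n$,
\begin{align}\label{cubic}
\sum_{k=1}^n\Pi_{k-1}\rho_k^3\le2(R-1+\lambda)e^K .
\end{align}
\end{prop}

\begin{proof}
By~\eqref{fejer}, $\|x_k-y\|^2\le\|u_{k-1}-y\|^2+\rho_{k-1}^2$. After expanding, this reads
\[
w_{k-1}(y)\le2r_k\ip{u_k}{y}-r_k^2-1=r_kw_k(y)+\rho_k^3 .
\]
Multiplying by $\Pi_{k-1}$ and summing gives~\eqref{margin}.

Next, let $\Sigma_k=\rho_1+\dots+\rho_k$, with $\Sigma_0=0$. By~\eqref{summed}, $\Sigma_k\le K$, and so
\[
\Pi_{k-1}e^{-\Sigma_{k-1}}-\Pi_ke^{-\Sigma_k}=\Pi_{k-1}e^{-\Sigma_k}\big(e^{\rho_k}-1-\rho_k\big)\ge\tfrac12e^{-K}\,\Pi_{k-1}\max\{\rho_k,0\}^2 .
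\]
The left sides telescope to at most $1$. Hence $\sum_k\Pi_{k-1}\max\{\rho_k,0\}^2\le2e^K$, and~\eqref{cubic} follows from~\eqref{bounded}.
\end{proof}

The linear rate is obtained by combining~\eqref{fejer} with an error bound, as in the local theory of~\cite{HL13,Pha16}. The following error bound will be valid along the whole orbit.

\begin{prop}\label{prop error}
Assume that $y\in C$, $\mu>0$ and $\ip{u_n}{y}\ge1+\mu$. Then
\[
\max\big\{d(u_n,S\cap C),|\rho_n|\big\}\le A\Delta_n,\qquad\text{where }A=1+\frac{R+2}{1-\lambda}+\frac{1+\|y\|}{\mu}.
\]
\end{prop}

\begin{proof}
We drop the index $n$. Let $m=P_Cu$ and $D=\|u-m\|\le\Delta$.

Assume first that $\|m\|\ge1$. For $s=D/(D+1-\lambda)$ we have
\[
\|(1-s)m+sp\|\le(1-s)(1+D)+s\lambda=1.
\]
So $(1-s')m+s'p\in S\cap C$ for some $s'\in[0,s]$, and $d(u,S\cap C)\le D+s\|u-p\|\le AD$.

Assume next that $\|m\|<1$. For $s=D/(D+\mu)$ we have
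\[
\ip{u}{(1-s)m+sy}\ge(1-s)(1-D)+s(1+\mu)=1.
\]
In the same way, $d(u,S\cap C)\le D+s\|u-y\|\le AD$.

Finally, by~\eqref{radial} and~\eqref{fejer}, every $z\in C$ satisfies
\[
2\rho\big(1-\ip{u}{z}\big)\le\|x-z\|^2-\|x_+-z\|^2\le2\Delta\|x-z\| .
\]
If $\rho\ge0$, the choice $z=p$ gives $(1-\lambda)\rho\le(R+2)\Delta$. If $\rho<0$, the choice $z=y$ gives $\mu|\rho|\le(1+\|y\|)\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm conv}]
Choose $y$ and $\eps$ as in the statement. Since $\|p\|<1<\|y\|$, the set $Z=S\cap C$ is non-empty. By~\eqref{def Gamma}, $w_0(y)\ge2(R-1+\lambda)e^K+2\eps$. Hence Proposition~\ref{prop margin} gives $\Pi_nw_n(y)\ge2\eps$ for all $n$. Now $w_n(y)\le2\|y\|$, and $\Pi_n\le e^K$ by~\eqref{prod upper}. Therefore
\begin{align}\label{two bounds}
\Pi_n\ge\frac{\eps}{\|y\|},\qquad \ip{u_n}{y}\ge1+\eps e^{-K},\qquad n\ge0 .
\end{align}
In particular, no $x_n$ is zero. With $\ell(r)=r-1-\log r$, the bounds~\eqref{summed} and~\eqref{two bounds} give
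\begin{align}\label{entropy}
\sum_{k=1}^n\ell(r_k)=\sum_{k=1}^n\rho_k-\log\Pi_n\le\Lambda,\qquad\text{where }\Lambda=K+\log\frac{\|y\|}{\eps}.
\end{align}

Let $E_n=d(u_n,Z)^2+\rho_n^2$. By~\eqref{two bounds}, Proposition~\ref{prop error} applies at every step with $\mu=\eps e^{-K}$. Thus $E_n\le B\Delta_n^2$, where $B=2A^2$. For $z\in Z$,~\eqref{radial} and~\eqref{fejer} give
\[
r_{n+1}\|u_{n+1}-z\|^2+\rho_{n+1}^2=\|x_{n+1}-z\|^2\le\|u_n-z\|^2+\rho_n^2-\Delta_n^2 .
\]
Taking the infimum over $z$, we get
\begin{align}\label{contract}
\min\{1,r_{n+1}\}\,E_{n+1}\le E_n-\Delta_n^2\le e^{-1/B}E_n .
\end{align}

The factors on the left of~\eqref{contract} are controlled by~\eqref{entropy}. Indeed, for $0<r\le1$ we have $\ell(r)\ge\frac12(1-r)^2$, and so
\[
-\log r=\ell(r)+(1-r)\le\ell(r)+\frac B2(1-r)^2+\frac1{2B}\le(1+B)\ell(r)+\frac1{2B}.
\]
Iterating~\eqref{contract} therefore gives
\[
\Delta_n^2\le E_n\le E_0\,e^{(1+B)\Lambda}\,e^{-n/(2B)} .
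\]
It follows that $x_n$ converges in norm to a point $x^*$. Since $E_n\to0$ and $Z$ is closed, $x^*\in Z$. Finally, $|\rho_0|\le d(x_0,Z)$ and $d(u_0,Z)\le2d(x_0,Z)$, so $E_0\le5d(x_0,Z)^2$. Summing $\Delta_k$ over $k\ge n$ proves~\eqref{rate} with
\[
\gamma=e^{-1/(4B)},\qquad M=\frac{\sqrt5\,e^{(1+B)\Lambda/2}}{1-\gamma}.
\]
Both constants are non-decreasing functions of $\lambda$, $\|x_0\|$, $\|y\|$ and $\eps^{-1}$.
\end{proof}

Corollary~\ref{cor barrier} is the case $s_C(x_0)=\infty$ of Theorem~\ref{thm conv}.

\begin{proof}[Proof of Corollary~\ref{cor kl}]
As in~\cite{Gil16}, we apply Theorem~\ref{thm KT}, now with $\mathcal D=H_+$ and $\omega_1=d(\cdot,S\cap C)$. The points of $S\cap C$ are fixed by $T$, so $\mathcal A=S\cap C\cap H_+$. Define $\alpha\in\mathcal K_\infty$ by $\alpha(0)=0$ and $\alpha(t)=te^{-1/t}$ for $t>0$. Following the usual converse Lyapunov construction, let
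\[
W(x)=\sum_{n=0}^\infty2^n\alpha\big(\omega_1(T^nx)\big),\qquad x\in H_+ .
\]
The constants in~\eqref{rate} are uniform on compact subsets of $H_+$, so the series converges uniformly on such sets and $W$ is continuous. It is clear that $W$ vanishes exactly on $\mathcal A$, that $\alpha\circ\omega_1\le W$, and that $W\circ T\le\frac12W$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm alt}]
By~\eqref{prod upper}, $\Pi_n\le e^K$. Assume that $\limsup_n\Pi_n>0$. Letting $n\to\infty$ in~\eqref{prod upper} shows that $\Pi_*=\inf_j\Pi_j$ is positive. By~\eqref{summed},
\[
\sum_{k=1}^\infty\ell(r_k)+\frac1{4\kappa}\sum_{k=1}^\infty\min\{1,r_k\}\,D_k^2\le K-\log\Pi_*,\qquad\text{where }D_k=d(u_k,C).
\]
Hence $\sum_k\rho_k^2<\infty$ and $D_k\to0$.

Fix $j$ and let $y=P_Cu_j$. Then $w_j(y)\ge-2D_j-\rho_j^2$. For $n\ge j$,~\eqref{margin} gives
\[
\|u_n-u_j\|^2=2-2\ip{u_n}{u_j}\le2D_j-w_n(y)\le2D_j+\frac{e^K}{\Pi_*}\Big(2D_j+\rho_j^2+\sum_{k>j}|\rho_k|^3\Big).
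\]
The right side tends to $0$ as $j\to\infty$, so $\{u_n\}$ is a Cauchy sequence. Its limit lies in $S\cap C$ because $D_n\to0$, and $x_n$ has the same limit because $\rho_n\to0$.
\end{proof}

\section{Proof of Theorem~\ref{thm sharp}}\label{sec sharp}

\begin{proof}[Proof of part (i)]
The set $C$ contains $0$ and $\e_1$. It is symmetric about the origin, so $T$ is odd. Let $x=(a,b)=ru$ be close to $(0,\frac14)$. Then $z=(2-r)u$ is close to $(0,\frac74)$, and
\[
P_Cz=-\e_2+\frac32\,\frac{z+\e_2}{\|z+\e_2\|}.
\]
Thus $T$ is smooth near $(0,\frac14)$, and $T(0,b)=(0,b-\frac12)$. The first coordinate of $Tx$ is
\[
\frac ar\Big(r-1+\frac{3(2-r)}{2\|z+\e_2\|}\Big),
\]
and the coefficient of $a$ equals $\frac9{11}$ at $x=(0,\frac14)$.

Write $(-1)^nx_n=(a_n,b_n)$. By the above, there are a neighbourhood $U$ of $(0,\frac14)$, contained in $\{b>\frac18\}$, and a constant $L$, such that $(a_n,b_n)\in U$ implies
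\[
|a_{n+1}|\le\tfrac{10}{11}|a_n|,\qquad \big|b_{n+1}-\tfrac14\big|\le\big|b_n-\tfrac14\big|+L|a_n| .
\]
As long as the points stay in $U$, we therefore have $|a_n|\le|a_0|$ and $|b_n-\frac14|\le|b_0-\frac14|+11L|a_0|$. If $x_0$ is close enough to $(0,\frac14)$, it follows by induction that they stay in $U$ for all $n$. Then $x_n$ alternates between $U$ and $-U$, and does not converge.
\end{proof}

\begin{proof}[Proof of part (ii)]
The lower side of the triangle will lie on $L_\lambda$, and will bring the orbit exponentially close to the vertical axis. The upper side will then send it back to its first point. Let
\[
h=1-\lambda,\qquad \omega=(8/9)^{1/(8h)} .
\]
Since $\frac18\log\frac98>\frac1{100}$, for all sufficiently small $h$ we have $h\le\frac1{50}$ and
\begin{align}\label{small h}
\frac{h}{4\omega}\ge e^{1/(100h)}\ge2 .
\end{align}

\smallskip
\emph{Step 1: the orbit for the line.} Let $x_n=(a_n,b_n)=r_nu_n$ be the orbit of $x_0=\e_1$ under $T_{S,L_\lambda}$, and write $u_n=(\alpha_n,\beta_n)$. Then
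\[
a_{n+1}=\alpha_n>0,\qquad b_{n+1}=b_n-\beta_n+\lambda,\qquad x_1=(1,\lambda),
\]
and $r_n\le2$ by~\eqref{bounded}. The reflected point $(2-r_n)u_n$ lies strictly below $L_\lambda$ exactly when $b_{n+1}>\beta_n$. Let $N\le\infty$ be the first index at which this fails. For $n<N$, induction gives $b_{n+1}>\beta_n\ge0$. Hence $r_{n+1}>1$ and $\alpha_{n+1}=\alpha_n/r_{n+1}<\alpha_n$.

We have $b_2\ge2\lambda-1/\sqrt2\ge\frac54$ and $b_{n+1}\ge b_n-h$. So $b_n\ge\frac98$ for $2\le n\le k+1$, where $k=\lfloor1/(8h)\rfloor+1$. It follows that $N\ge k+1$, and that $\alpha_n\le(8/9)^k\le\omega$ whenever $k+1\le n\le N$. By Theorem~\ref{thm Ben}, $\alpha_n\to\sqrt{1-\lambda^2}>\omega$, so $N$ is finite. Thus
\[
r_N>1,\qquad 0<\alpha_N\le\omega\le h/8,\qquad \beta_N\ge1-h/8 .
\]

\smallskip
\emph{Step 2: the triangle.} Choose an integer $j$ so large that
\[
\mu_0=1-\frac1j>\max\Big\{2-r_N,\,1-\frac h2\Big\}.
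\]
Let $\nu_\varphi$ be the vector obtained by rotating $u_N$ through the angle $\varphi$. For $(\mu,\varphi)$ close to $(\mu_0,0)$, consider the triangle
\[
C=\big\{x\in\R^2~\big|~\ip{x}{\e_2}\ge\lambda,\ \ \ip{x}{\nu_\varphi}\le\mu,\ \ \ip{x}{\e_1}\ge-1\big\}.
\]
On the segment $J=[0,\frac{h}{4\omega}]\times\{\lambda\}$ we have $\ip{x}{u_N}\le\lambda+\frac h4<\mu_0$. Hence $J\subseteq C$. By~\eqref{small h}, $d(0,C)$ and $s_C(\e_1)$ are as required.

For $n<N$, the projection of $(2-r_n)u_n$ onto the half-plane $\ip{x}{\e_2}\ge\lambda$ lies in $J$, so it is also the projection onto $C$. Thus the orbit of $\e_1$ under $T_{S,C}$ begins with $x_0,\dots,x_N$. From now on $x_n$ denotes this orbit. By the choice of $N$ and $\mu_0$, the point $(2-r_N)u_N$ belongs to $C$, and therefore $x_{N+1}=u_N$.

\smallskip
\emph{Step 3: closing the orbit.} First take $(\mu,\varphi)=(\mu_0,0)$. Since $\mu_0\beta_N>\lambda$, the point $\mu_0u_N$ lies in the relative interior of the upper side of $C$. It is the projection of $tu_N$ for every $t\ge1$. Hence
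\[
x_{N+1+i}=\Big(1-\frac ij\Big)u_N,\qquad 0\le i\le j .
\]
By continuity, for nearby $(\mu,\varphi)$ these $j$ steps are still the Douglas-Rachford steps for the line $\ip{x}{\nu_\varphi}=\mu$. In suitable orthonormal coordinates $(\xi,\zeta)$, with $\zeta=\ip{x}{\nu_\varphi}$, they start at $(\sin\varphi,\cos\varphi)$ and are given by
\[
(\xi,\zeta)\mapsto\Big(\frac\xi r,\ \zeta-\frac\zeta r+\mu\Big),\qquad r=\sqrt{\xi^2+\zeta^2}.
\]
So the endpoint $x_{N+1+j}$ is a smooth function of $(\mu,\varphi)$ which vanishes at $(\mu_0,0)$. At that point its coordinates satisfy
\[
\frac{\partial\xi}{\partial\mu}=0,\qquad\frac{\partial\zeta}{\partial\mu}=j,\qquad\frac{\partial\xi}{\partial\varphi}=\prod_{i=0}^{j-1}\Big(1-\frac ij\Big)^{-1}\ne0 .
\]
The rotation of the coordinate frame does not contribute to the derivative, because the endpoint is $0$. By the inverse function theorem, there are parameters arbitrarily close to $(\mu_0,0)$ for which $x_{N+1+j}=t\e_1$ with $0<t<1$, while all earlier points are non-zero. For such parameters, $P_C((2-t)\e_1)=(2-t,\lambda)\in J$, and so
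\[
x_{N+2+j}=(1,\lambda)=x_1 .
\]
Since $x_2\ne x_1$, the period is greater than one.
\end{proof}

\end{document}
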